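# Lower Bounds for Learning Graph Cut Functions with Auxiliary Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Many set functions used in machine learning are given by minimum cuts in graphs with auxiliary, or hidden, nodes. In this paper, we ask whether such a function on $n$ elements can be learned or stored approximately at a cost polynomial in $n$, however many auxiliary nodes it has, and we show that it cannot. For nondecreasing functions generated by directed graphs with two auxiliary layers, an approximation factor $\alpha$ requires $n^{\Omega(\log n/\log\alpha)}$ examples, bits or nodes. Thus no polynomial cost achieves the factor $n^{o(1)}$. For undirected graphs, the factor $1+\varepsilon$ requires $n^{\Omega(1/\varepsilon^2)}$, which rules out cut sparsifiers of size $\mathrm{poly}(n/\varepsilon)$. Furthermore, we show that decomposable submodular functions cannot approximate transversal matroid rank functions within a subpolynomial factor.

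## 1 Introduction

Submodular functions serve as energies, valuations and regularizers in machine learning, and they often have to be estimated from data. In full generality this is difficult. Every nondecreasing submodular function on $n$ elements has a short description within a factor $O(\sqrt n\log n)$ (Goemans et al. [9]), but Balcan and Harvey [3] showed that polynomially many examples cannot achieve a factor better than $\tilde\Omega(n^{1/3})$. It is therefore important to know which structured classes behave better.

For example, coverage functions have polynomial-size sketches of arbitrary accuracy (Badanidiyuru et al. [2]), and sums of simple submodular terms can be sparsified [13]. A larger class consists of the *generalized graph cut functions* of Jegelka, Lin and Bilmes [12], which are the energies of submodular pairwise models with hidden variables. Nagano and Kawahara [19] showed that separable convex optimization under such a function reduces to parametric maximum flow, in time polynomial in the size of the graph. Not every submodular function belongs to this class [23], so the lower bound of [3] does not settle whether the class is learnable.

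Meanwhile, the problem of removing auxiliary nodes has been studied under the name of vertex sparsification. For exact representation, $2^{O(2^n)}$ nodes suffice [10] and $2^{\Omega(n)}$ are necessary [14, 16]. For undirected graphs, a factor $O(\log n/\log\log n)$ is possible with no auxiliary nodes [18], and lower bounds are known for sparsifiers of that form [17]. Other constructions have size polynomial in the total integer capacity at the terminals [6, 15], which need not be polynomial in $n$. Andoni, Gupta and Krauthgamer [1] achieved the factor $1+\varepsilon$ with $\mathrm{poly}(n/\varepsilon)$ nodes when no two auxiliary nodes are adjacent, and left general graphs open. Chen and Tan [5] proved a lower bound of $n^{\tilde\Omega(1/\varepsilon)}$ for sparsifiers obtained by contraction. We know of no earlier lower bound that excludes arbitrary representations of size $\mathrm{poly}(n/\varepsilon)$, in either the directed or the undirected case.

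In this paper, we prove such bounds, and they hold for learning algorithms as well as for representations. For directed graphs, the factor $\alpha$ costs $n^{\Omega(\log n/\log\alpha)}$ (Theorem 5). This holds for nondecreasing functions with two auxiliary layers, although one layer can always be compressed. For undirected graphs, the factor $1+\varepsilon$ costs $n^{\Omega(1/\varepsilon^2)}$ (Theorem 7).

Our argument, like that of [19], involves cuts in a graph with auxiliary nodes and the quadratic objective $\sum_i x_i^2/b_i$. There, flows are used to minimize the objective. Here, a small value of the objective certifies a large flow. Our auxiliary nodes are regions of a Gaussian space, where the objective becomes a $\chi^2$-type divergence that can be computed. The graph lets flow move in a chosen collection of nearly orthogonal directions, while halfspaces normal to the other directions remain cheap cuts.

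Several ingredients are borrowed. The strategy of assigning large and small values independently to many sets is that of [3]. The second moment calculation for Gaussian mixtures is standard in testing [11] and is a form of soft covering [22]. The undirected construction uses continuous flows as in Strang [21], and is related in spirit to the design of lattices with prescribed surface energy [4].

The rest of the paper proceeds as follows. Section 2 gives the definitions, and Section 3 reduces the lower bounds to a shattering property. Section 4 describes the Gaussian framework. Sections 5 and 6 treat directed and undirected graphs, and Section 7 contains concluding remarks.

## 2 Graph cut functions and approximation problems

We define the functions that we study, and then three measures of the cost of approximating them.

### 2.1 Generalized graph cut functions

Let $V=\{1,\dots,n\}$. Consider a directed graph with node set $\{s,t\}\cup V\cup U$ and nonnegative capacities $c(e)$, where $U$ is a finite set of *auxiliary nodes*. The graph generates the function

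$$\gamma(S)=\min_{W\subseteq U}\ \sum\{c(e): e \text{ leaves } \{s\}\cup S\cup W\}\qquad(S\subseteq V),\tag{1}$$

which is submodular [12, 19]. The node $s$ is isolated in our constructions.

**Two-layer graphs**

A graph is *two-layer* if $U$ is a disjoint union $X\cup Y$ and every edge goes from $V$ to $X$, from $X$ to $Y$, or from $Y$ to $t$. Then $\gamma(S)$ is the maximum value of a flow from $S$ to $t$. In particular, $\gamma$ is nondecreasing and $\gamma(\varnothing)=0$.

Suppose that $S$ can deliver an amount $\lambda_y$ to every $y\in Y$ simultaneously, and that the edge $(y,t)$ has capacity $b_y>0$. Then $\gamma(S)\ge\sum_y\min\{\lambda_y,b_y\}$. Since $(2b-\lambda)^2\ge0$, we have $\min\{\lambda,b\}\ge\lambda-\lambda^2/(4b)$. This bounds the sum in terms of the quadratic objective of [19].

**Lemma 1.** *For summable families of numbers $\lambda_y\ge0$ and $b_y>0$,*

$$\sum_y\min\{\lambda_y,b_y\}\ \ge\ \sum_y\lambda_y-\frac14\sum_y\frac{\lambda_y^2}{b_y}.$$

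**Undirected graphs**

An undirected graph on $V\cup U$ is covered by (1) if each edge is replaced by two opposite edges. Then $\gamma(S)$ is the minimum capacity of a cut that separates $S$ from $V\setminus S$.

### 2.2 Learning, sketching and sparsification

A function $h$ *$\alpha$-approximates* $\gamma$ at $S$ if $\gamma(S)\le h(S)\le\alpha\gamma(S)$. When $S$ is not mentioned, this is required for all $S$. For a class $\mathcal F$ and a factor $\alpha$, we consider three costs.

- The *learning cost* is the least $q$ for which some algorithm does the following for every $\gamma\in\mathcal F$ and every distribution on $2^V$. It uses at most $q$ labeled random examples and value queries in total. With probability at least $1/2$, it outputs an $h$ that $\alpha$-approximates $\gamma$ on a family of sets of probability at least $3/4$. This is the PMAC model of [3], with no restriction on running time or on the form of $h$.
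- The *sketching cost* is the least $q$ such that every $\gamma\in\mathcal F$ has a $q$-bit encoding from which an $\alpha$-approximation can be decoded.
- The *sparsification cost* is the least $q$ such that every $\gamma\in\mathcal F$ is $\alpha$-approximated by some $\gamma'+\mathrm{const}$. Here $\gamma'$ is generated by an arbitrary directed graph with at most $q$ nodes and real nonnegative capacities.

Throughout, $n$ is larger than an absolute constant, and $\ell=\ln n$.

## 3 Shattering and its applications

In this section, we see that one property gives lower bounds on all three costs.

We say that $\mathcal F$ *$\alpha$-shatters* the sets $S_\theta$ ($\theta\in\Theta$) *with range $B$* if there is a number $H>0$ with the following property. For every $J\subseteq\Theta$, some $\gamma_J\in\mathcal F$ takes its values in $\{0,\dots,B-1\}$ and satisfies

$$\gamma_J(S_\theta)\ge H\quad(\theta\in J),\qquad \gamma_J(S_\theta)<H/\alpha\quad(\theta\notin J).\tag{2}$$

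Put $N=|\Theta|$ and $J(h)=\{\theta:h(S_\theta)\ge H\}$. If $h$ $\alpha$-approximates $\gamma_J$ at $S_\theta$, then $J(h)$ and $J$ agree at $\theta$.

**Sketching**

An $\alpha$-approximation of $\gamma_J$ determines $J$. Thus at least $N$ bits are necessary.

**Learning**

Take the uniform distribution on the sets $S_\theta$, and choose $J$ uniformly at random. Fix the unlabeled examples and the random choices of the algorithm, which are independent of $J$. The output then depends only on $q$ function values, so there are at most $B^q$ possible outputs.

For each output $h$, Hoeffding's inequality shows that $J$ differs from $J(h)$ in at most $N/4$ places with probability at most $e^{-N/8}$. A successful algorithm therefore has $B^qe^{-N/8}\ge1/2$, which gives $q\ge(N-6)/(8\ln B)$.

**Sparsification**

By adding isolated nodes, we may assume that every approximating graph has exactly $q$ nodes. A function $h=\gamma'+\mathrm{const}$ is then specified by a point of $\mathbb R^{q^2+1}$. By (1), the set $J(h)$ is determined by the position of this point relative to at most $N2^q$ hyperplanes, one for each pair $(\theta,W)$.

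An arrangement of $r$ hyperplanes in $\mathbb R^p$ has at most $\sum_{i\le p}2^i\binom ri\le(2r+1)^p$ faces. Hence $2^N\le(N2^{q+1}+1)^{q^2+1}$, and so $q\ge N^{1/4}$ for large $N$.

We will use these three bounds in the following form.

**Lemma 2.** *Suppose that $\mathcal F$ $\alpha$-shatters at least $e^{d/18}/4$ sets with range $e^{O(d^2)}$. If $d$ is sufficiently large, then all three costs are at least $e^{d/100}$.*

## 4 A general framework based on Gaussian mixtures

In this section, we describe the random points and the directions on which both constructions are based.

For a parameter $0<\sigma\le1$, set

$$d=\Big\lfloor\frac{\ell}{2\sigma^2}\Big\rfloor,\qquad\text{so that}\qquad d\ge\lfloor \ell/2\rfloor\quad\text{and}\quad(1+\sigma^2)^d\le\sqrt n.\tag{3}$$

Let $\varphi$ and $\psi$ be the densities of $\mathcal N(0,I)$ and $\mathcal N(0,(1+\sigma^2)I)$, in the dimension of their argument. Choose $z_1,\dots,z_n\in\mathbb R^d$ independently from $\mathcal N(0,\sigma^2I)$. Element $i$ will be joined to the auxiliary nodes according to the density $\varphi(x-z_i)$. We write $G$ for a standard normal variable, and we use the bound $\Pr[|G|\ge r]\le e^{-r^2/2}$.

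### 4.1 Two moment identities

In one dimension, $\varphi^2$ is $1/(2\sqrt\pi)$ times the density of $\mathcal N(0,1/2)$. For $z\sim\mathcal N(0,\sigma^2)$, it follows that $\mathbb E\,\varphi(x-z)^2$ is $1/(2\sqrt\pi)$ times the density of $\mathcal N(0,\sigma^2+1/2)$. The integral of the latter density divided by $\psi$ is $2\sqrt\pi(1+\sigma^2)$. Taking products over coordinates gives the second identity below. The first is the convolution formula.

**Lemma 3.** *For $z\sim\mathcal N(0,\sigma^2I)$ in $\mathbb R^k$,*

$$\mathbb E\,\varphi(x-z)=\psi(x),\qquad \mathbb E\int\frac{\varphi(x-z)^2}{\psi(x)}\,dx=(1+\sigma^2)^k.$$

### 4.2 Nearly orthogonal directions

Consider the unit vectors in $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, at most a fraction $2e^{-d/18}$ of them have an inner product of absolute value greater than $1/3$ with a given one. Greedy selection therefore gives a set $\Theta_0$ of at least $e^{d/18}/2$ of these vectors such that

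$$|\langle\theta,\theta'\rangle|\le1/3\qquad(\theta\ne\theta').\tag{4}$$

Averaging over the points $z_i$, we obtain the following lemma.

**Lemma 4.** *Suppose that an event depending on $z_1,\dots,z_n$ is given for each $\theta\in\Theta_0$, and that each event has probability at least $1/2$. Then the points can be fixed so that the event holds for every $\theta$ in a set $\Theta\subseteq\Theta_0$ with $|\Theta|\ge e^{d/18}/4$.*

## 5 Lower bounds for directed graphs

Let $2\le\alpha\le n^{1/200}$ and $L=\ell/\ln\alpha$. We use Section 4 with

$$a^2=64\ln(560\alpha),\qquad\sigma^2=2a^2/\ell,\qquad d=\lfloor\ell^2/(4a^2)\rfloor=\Theta(\ell L).$$

For large $n$ we have $a^2\le\ell/3$. Hence $\sigma\le1$ and $a\le\sqrt d$.

### 5.1 Choosing the sets

For $\theta\in\Theta_0$, define

$$S_\theta=\{i:a\le\langle z_i,\theta\rangle\le a+1\},\qquad F_\theta(y)=\sum_{i\in S_\theta}\varphi(y+a\theta-z_i).$$

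Thus $F_\theta$ is the supply of $S_\theta$ after a translation by $-a\theta$. Let us see that this supply is well spread relative to $\psi$.

Put $\rho=\Pr[i\in S_\theta]$ and $m=\rho n$. Since $a/\sigma=\sqrt{\ell/2}$ and $1/\sigma\ge1$, we have

$$\rho\ge\varphi\big(\sqrt{\ell/2}+1\big)=n^{-1/4-o(1)}.$$

Hence $m\ge\sqrt n$. By Chebyshev's inequality, $m/2\le|S_\theta|\le2m$ with probability at least $3/4$.

Next, write $y=(y_1,y')$, where $y_1=\langle y,\theta\rangle$ and $y'$ is the component orthogonal to $\theta$. Condition on all the numbers $\langle z_i,\theta\rangle$. The orthogonal components $z_i'$ remain independent with law $\mathcal N(0,\sigma^2I)$. For $i\in S_\theta$, put $r_i=\langle z_i,\theta\rangle-a\in[0,1]$. The contribution of a pair $i,j\in S_\theta$ to $\int F_\theta^2/\psi$ is

$$\int\frac{\varphi(y_1-r_i)\varphi(y_1-r_j)}{\psi(y_1)}\,dy_1\ \cdot\int\frac{\varphi(y'-z_i')\varphi(y'-z_j')}{\psi(y')}\,dy'.$$

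In one dimension $\varphi\le\sqrt2\,\psi$, so the first factor is at most $\sqrt2\,e^{r_ir_j}<4$. By Lemma 3, the second factor has expectation $1$ if $i\ne j$. If $i=j$, its expectation is $(1+\sigma^2)^{d-1}\le\sqrt n\le m$. Therefore

$$\mathbb E\int F_\theta^2/\psi\le4(n^2\rho^2+n\rho m)=8m^2.$$

By Markov's inequality and a union bound, with probability at least $1/2$ we have

$$m/2\le|S_\theta|\le2m\qquad\text{and}\qquad\int F_\theta^2/\psi\le32m^2.\tag{5}$$

Using Lemma 4, we fix the points and a set $\Theta$ such that (5) holds for every $\theta\in\Theta$.

### 5.2 Construction of the graphs

Let $\eta=a/(6\sqrt d)$. For $x\in\eta\mathbb Z^d$, let $C_x=x+[-\eta/2,\eta/2)^d$. Every point of $C_x$ is within distance $a/12$ of $x$. The coordinates of $a\theta$ are $\pm6\eta$, so translation by $a\theta$ preserves the lattice.

Let $\Lambda$ be the set of lattice points of norm at most $26\sqrt d$, and let $X$ and $Y$ be two copies of $\Lambda$. For $J\subseteq\Theta$, define a two-layer graph with the following edges.

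- For $i\in V$ and $x\in X$, the edge $(i,x)$ has capacity $\int_{C_x}\varphi(p-z_i)\,dp$.
- For $x\in X$ and $\theta\in J$ with $y=x-a\theta\in Y$, the edge $(x,y)$ has infinite capacity.
- For $y\in Y$, the edge $(y,t)$ has capacity $b_y=32m\int_{C_y}\psi$.

Let $\gamma^\circ_J$ be the function generated by this graph. We will make the capacities finite integers at the end.

**A large flow for $\theta\in J$**

For every lattice point $y$, define $b_y$ as above and put $\lambda_y=\int_{C_y}F_\theta$. Then $\sum_y\lambda_y=|S_\theta|\ge m/2$. The Cauchy–Schwarz inequality on each cell and (5) give

$$\sum_y\frac{\lambda_y^2}{b_y}\le\frac1{32m}\int F_\theta^2/\psi\le m.$$

If $\|y\|\le25\sqrt d$, then $x=y+a\theta$ belongs to $X$, and the total capacity from $S_\theta$ to $x$ is $\lambda_y$. We send the amount $\min\{\lambda_y,b_y\}$ from $S_\theta$ through $x$ and $y$ to $t$. Different points $y$ use different edges, so this is a feasible flow.

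The cells with $\|y\|>25\sqrt d$ lie outside the ball of radius $24\sqrt d$. By Markov's inequality, their total $\psi$-measure is at most $2d/(576d)$. Thus their values $b_y$ sum to at most $m/9$. Lemma 1 now yields

$$\gamma^\circ_J(S_\theta)\ge\frac m2-\frac m4-\frac m9\ge\frac m8.\tag{6}$$

**A small cut for $\theta\notin J$**

In (1), take

$$W=\{x\in X:\langle x,\theta\rangle\ge2a/3\}\cup\{y\in Y:\langle y,\theta\rangle\ge a/3\}.$$

If $x\in W\cap X$ and $\theta'\in J$, then (4) gives $\langle x-a\theta',\theta\rangle\ge a/3$. Hence no infinite edge leaves $W$, however large $J$ is.

For $x\in X\setminus W$, every $p\in C_x$ satisfies $\langle p,\theta\rangle<3a/4$. For $i\in S_\theta$ we have $\langle z_i,\theta\rangle\ge a$. The edges from $i$ to $X\setminus W$ therefore have total capacity at most $\Pr[G<-a/4]\le e^{-a^2/32}$.

For $y\in W\cap Y$, every $p\in C_y$ satisfies $\langle p,\theta\rangle\ge a/4$. Since $1+\sigma^2\le2$, the edges from $W$ to $t$ have total capacity at most $32m\,e^{-a^2/64}$. Adding the two contributions, we get

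$$\gamma^\circ_J(S_\theta)\le34m\,e^{-a^2/64}=\frac{34m}{560\alpha}.\tag{7}$$

**Size and integer capacities**

The cells of $\Lambda$ lie in a ball of radius $27\sqrt d$, whose volume is at most $(27\sqrt{2\pi e})^d\le135^d$. Since $\sqrt d/a\le L/128$ and $d\le\ell L/256$, we have

$$|\Lambda|\le(135/\eta)^d\le(7L)^d,\qquad|U|=2|\Lambda|\le n^{L\ln L}.$$

Put $M=560\alpha(n+1)|\Lambda|$, and replace each finite capacity $c$ by $\lceil Mc\rceil$. The total capacity leaving $V$ is then at most $2Mn$, so we may give the infinite edges capacity $\lceil2Mn\rceil$. Let $\gamma_J$ be the resulting function. Its values are integers bounded by $2Mn=e^{O(d^2)}$.

Set $H=Mm/8$. For $\theta\in J$, (6) gives $\gamma_J(S_\theta)\ge H$. Rounding adds at most $(n+1)|\Lambda|$ to the cut used in (7). Hence, for $\theta\notin J$,

$$\gamma_J(S_\theta)\le\frac{M(34m+1)}{560\alpha}\le\frac H{2\alpha}.$$

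This proves (2), and Lemma 2 gives the following theorem.

**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$. Let $2\le\alpha\le n^{1/200}$ and $L=\ln n/\ln\alpha$. For the functions generated by two-layer graphs with at most $n^{L\ln L}$ auxiliary nodes, the learning, sketching and sparsification costs at factor $\alpha$ are all at least $n^{cL}$.*

In particular, every constant factor costs $n^{\Omega(\log n)}$. For each $C$ there is a $\delta>0$ such that cost $n^C$ cannot achieve the factor $n^\delta$.

The number of layers is optimal. If no edge joins two auxiliary nodes, then (1) is a sum of nonnegative submodular terms, one for each auxiliary node and one for the remaining edges. By Lemma 8 in the appendix, $O(n^3)$ nodes then suffice for the factor $3$.

### 5.3 Decomposable submodular functions

A *decomposable submodular function* [19, 20] has the form

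$$\tau(S)=-v(S)+\sum_{j=1}^k\min\{y_j,w^j(S)\},$$

where $y_j>0$, the vectors $w^j$ are nonnegative, and $w(S)=\sum_{i\in S}w_i$. We allow any $v\in\mathbb R^n$ and any $k$. Coverage functions are a special case. Up to an additive constant, $\tau$ is generated by a graph with $k$ auxiliary nodes [19, Sections 3.2 and 3.3]. Let us see that graph cut functions can be far from this class.

Fix a constant $L\ge200$ with $cL\ge4$, and let $\alpha=n^{1/L}$. The graphs of Section 5.2 then have polynomial size and polynomially bounded capacities. For one of their functions $\gamma_J$, every $\alpha$-approximation needs at least $n^4$ nodes.

Suppose that a decomposable function $\tau$ $(\alpha/3)$-approximates $\gamma_J$. Then $\tau\ge0$, so $v$ belongs to the submodular polyhedron of $\sum_j\min\{y_j,w^j(\cdot)\}$. The submodular polyhedron of a sum is the sum of the polyhedra [8]. Thus $v=\sum_jv^j$, where every $\tau_j(S)=\min\{y_j,w^j(S)\}-v^j(S)$ is nonnegative. Applying Lemma 8 to the $\tau_j$ gives an $\alpha$-approximation of $\gamma_J$ with $O(n^3)$ nodes, which is a contradiction.

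We can turn this example into a matroid. Form a bipartite graph with $c(i,x)$ left vertices of type $(i,x)$ and $c(y,t)$ right vertices of type $y$. Join type $(i,x)$ to type $y$ whenever $(x,y)$ is an edge. Let $V_i$ consist of the left vertices of the types $(i,\cdot)$. By integrality of flows, $\gamma_J(S)$ is the rank of $\bigcup_{i\in S}V_i$ in the resulting transversal matroid, which has $n^{O(1)}$ elements. A decomposable approximation of this rank function, evaluated on such unions, is a decomposable approximation of $\gamma_J$. After padding with loops and renaming the size of the ground set, we obtain the following theorem.

**Theorem 6.** *There is a $\delta>0$ such that, for all sufficiently large $n$, some transversal matroid on $n$ elements has a rank function that is not $n^\delta$-approximated by any decomposable submodular function.*

## 6 Lower bounds for undirected graphs

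The infinite edges of Section 5 were harmless because they could only enter the small cuts. In an undirected graph, we instead let the flows in all directions share the same edges.

Let $12n^{-1/4}\le\varepsilon\le1/24$. We use Section 4 with $\sigma=24\varepsilon$, so that $d=\Theta(\ell/\varepsilon^2)$.

### 6.1 Choosing the sets

For $\theta\in\Theta_0$, let $S_\theta=\{i:\langle z_i,\theta\rangle>0\}$. Put $\chi_i=1$ for $i\in S_\theta$ and $\chi_i=-1$ otherwise, and define

$$u_\theta(x)=\mathbb E\,[\chi_1\varphi(x-z_1)],\qquad\Delta_\theta(x)=\sum_{i=1}^n\chi_i\varphi(x-z_i)-n\,u_\theta(x).$$

The function $\Delta_\theta$ is a sum of independent centered terms. By Lemma 3 and (3),

$$\mathbb E\int\Delta_\theta^2/\psi\le n(1+\sigma^2)^d\le n^{3/2}.$$

The Cauchy–Schwarz inequality gives $\mathbb E\int|\Delta_\theta|\le n^{3/4}$. By Markov's inequality and Lemma 4, we can fix the points and $\Theta$ so that every $\theta\in\Theta$ satisfies

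$$\int|\Delta_\theta|\le2n^{3/4},\qquad\big||S_\theta|-n/2\big|\le n^{3/4}.\tag{8}$$

The second inequality follows from the first, because $\int u_\theta=0$ and hence $\int\Delta_\theta=2|S_\theta|-n$.

We next express $u_\theta$ through a flow parallel to $\theta$. Let $z\sim\mathcal N(0,\sigma^2)$ be independent of $G$. By the symmetry of $z$,

$$f(r):=\int_r^\infty\mathbb E\,[\operatorname{sign}(z)\varphi(p-z)]\,dp=\tfrac12\Pr\big[\,|G-r|<|z|\,\big].$$

It follows that

$$0\le f(r)\le\frac12\int\varphi(r-p)\,e^{-p^2/(2\sigma^2)}\,dp=\sigma\sqrt{\pi/2}\ \psi(r),\qquad f(0)=\frac{\arctan\sigma}\pi\ge\frac\sigma4.$$

Put $\Phi_\theta(x)=f(\langle x,\theta\rangle)\psi(x')$, where $x'$ is the component of $x$ orthogonal to $\theta$. Then

$$u_\theta=-\operatorname{div}(\Phi_\theta\,\theta),\qquad0\le\Phi_\theta\le\sigma\sqrt{\pi/2}\ \psi,\qquad\int_{\langle x,\theta\rangle>0}u_\theta\ge\frac\sigma4.\tag{9}$$

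### 6.2 Construction of the graphs

Given $J\subseteq\Theta$, cut $\mathbb R^d$ along the hyperplanes $\theta^\perp$ with $\theta\in\Theta\setminus J$. These hyperplanes are distinct by (4). The auxiliary nodes are the resulting full-dimensional cells. Put $\kappa=\frac13n\sigma\sqrt{\pi/2}$, and define the edges as follows.

- Element $i$ is joined to each cell $C$ with capacity $\int_C\varphi(x-z_i)\,dx$.
- Two cells with a common $(d-1)$-dimensional face $A$ are joined with capacity $\kappa\int_A\psi$, where the integral is with respect to surface measure.

Let $\gamma^\circ_J$ be the function generated by this graph. Consider a set $W$ of cells, and let $R$ be the union of their closures. The cut defined by $S_\theta\cup W$ has capacity

$$|S_\theta|-n\int_Ru_\theta-\int_R\Delta_\theta+\kappa\int_{\partial R}\psi.\tag{10}$$

**All cuts are large for $\theta\in J$**

Almost everywhere on $\partial R$, the outer unit normal $\nu$ equals $\pm\theta'$ for some $\theta'\notin J$. Thus $|\langle\theta,\nu\rangle|\le1/3$. The divergence theorem applies, since $R$ is a finite union of polyhedra and both $\Phi_\theta$ and its gradient have Gaussian decay. By (9),

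$$n\int_Ru_\theta=-n\int_{\partial R}\Phi_\theta\,\langle\theta,\nu\rangle\le\kappa\int_{\partial R}\psi.$$

This holds for every $W$. Using (8), (10) and $3n^{3/4}\le\varepsilon n/4$, we get

$$\gamma^\circ_J(S_\theta)\ge\frac n2-3n^{3/4}\ge n\Big(\frac12-\frac\varepsilon4\Big).\tag{11}$$

**A small cut for $\theta\notin J$**

The halfspace $R=\{x:\langle x,\theta\rangle\ge0\}$ is a union of closed cells. Its boundary satisfies $\kappa\int_{\partial R}\psi\le\kappa/\sqrt{2\pi}=n\sigma/6$. By (8), (9) and (10),

$$\gamma^\circ_J(S_\theta)\le\frac n2+3n^{3/4}-\frac{n\sigma}4+\frac{n\sigma}6\le n\Big(\frac12-\frac{7\varepsilon}4\Big).\tag{12}$$

**Integer capacities**

With $N=|\Theta|\le2^d$, there are at most $(N+1)^d$ cells, and hence at most $E_0=n(N+1)^d+(N+1)^{2d}$ edges. Put $M=4E_0/\varepsilon$, and replace each capacity $c$ by $\lceil Mc\rceil$. The resulting function $\gamma_J$ has integer values bounded by $Mn+E_0=e^{O(d^2)}$. Rounding adds at most $E_0\le M\varepsilon n/4$ to any cut.

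Set $H=Mn(1/2-\varepsilon/4)$. For $\theta\in J$, (11) gives $\gamma_J(S_\theta)\ge H$. For $\theta\notin J$, (12) gives

$$(1+\varepsilon)\gamma_J(S_\theta)\le(1+\varepsilon)Mn\Big(\frac12-\frac{3\varepsilon}2\Big)\le Mn\Big(\frac12-\varepsilon\Big)<H.$$

Thus (2) holds with $\alpha=1+\varepsilon$, and Lemma 2 gives the following theorem.

**Theorem 7.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$ and all $\varepsilon$ with $12n^{-1/4}\le\varepsilon\le1/24$. For the functions generated by undirected graphs with auxiliary nodes, the learning, sketching and sparsification costs at factor $1+\varepsilon$ are all at least $n^{c/\varepsilon^2}$.*

Consequently, general undirected graphs with $n$ terminals do not have $(1+\varepsilon)$-approximate cut sparsifiers of size $\mathrm{poly}(n/\varepsilon)$. The same is true of arbitrary data structures for terminal cut values.

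## 7 Concluding remarks

We have seen that the graph structure which makes optimization efficient does not by itself make a submodular function learnable or compressible. Once auxiliary nodes may be adjacent, no polynomial cost gives a subpolynomial factor for directed graphs. For undirected graphs, no fully polynomial approximation scheme exists.

We have not proved matching upper bounds. For directed graphs and a constant factor, the true cost may lie anywhere between $n^{\Omega(\log n)}$ and the general exponential or doubly exponential bounds. For undirected graphs, Theorem 7 leaves open whether the cost is polynomial in $n$ for each fixed $\varepsilon$.

**Appendix: Sparsification of sums of submodular functions**

For completeness, we prove the sampling result used in Section 5. The argument is essentially that of Kenneth and Krauthgamer [13], and the bound by pairs comes from Devanur et al. [7].

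Let $\tau=\sum_j\tau_j$, where each $\tau_j$ is nonnegative and submodular. Consider pairs $(u,u')$ with $u\in V\cup\{s\}$, $u'\in V\cup\{t\}$ and $u\ne u'$. A set $S\subseteq V$ *separates* the pair if $u\in S\cup\{s\}$ and $u'\notin S$. Let $\mu_j(u,u')$ be the minimum of $\tau_j$ over the separating sets, attained at $T_j(u,u')$, and put $\mu=\sum_j\mu_j$.

We have $S=\bigcup_u\bigcap_{u'}T_j(u,u')$, where $(u,u')$ ranges over the pairs separated by $S$. A nonnegative submodular function is subadditive under both unions and intersections. Hence $\tau_j(S)$ is at most the sum of $\mu_j$ over these pairs. Also, $\mu(u,u')\le\tau(S)$ for each of them. Setting

$$q_j=\sum_{\mu(u,u')>0}\frac{\mu_j(u,u')}{\mu(u,u')},$$

we obtain $\tau_j(S)\le q_j\tau(S)$ and $\sum_jq_j\le(n+1)^2$.

Terms with $q_j=0$ vanish. Keep every other term independently with probability $p_j=\min\{1,24nq_j\}$, and give it weight $1/p_j$. A term with $p_j<1$ contributes at most $\tau(S)/(24n)$, and the terms with $p_j=1$ are deterministic. By the Chernoff bound, the sampled sum lies outside $[\tau(S)/2,\,3\tau(S)/2]$ with probability at most $2e^{-2n}$.

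A union bound over $S$ leaves a failure probability below $1/2$. By Markov's inequality, at most $48n(n+1)^2$ terms are kept with probability at least $1/2$. Both properties therefore hold for some outcome, and doubling its weights gives the following lemma.

**Lemma 8.** *Every finite sum of nonnegative submodular functions on $V$ is $3$-approximated by a nonnegative combination of $O(n^3)$ of its terms.*
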